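\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\divs}{\mathrm{div}}
\newcommand{\MST}{\mathrm{MST}}
\newcommand{\TSP}{\mathrm{TSP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\rnd}[1]{\langle #1\rangle}
\newtheorem{fact}{Fact}

\begin{document}
\title{Fully dynamic approximation schemes for remote-tree and
remote-cycle in doubling metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study diversity maximization on a pointset subject to insertions and
deletions. The remote-tree and remote-cycle problems ask for $k$ points whose
minimum spanning tree, respectively shortest tour, is as long as possible. For
metrics of doubling dimension $D$, Pellizzoni, Pietracaprina and Pucci gave
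fully dynamic algorithms with ratios $4+\epsilon$ and $3+\epsilon$, close to
those of the best known off-line algorithms. We lower both ratios to
$1+\epsilon$. Our algorithms are deterministic, use linear space, and process
an update in $2^{O(D)}\log\Delta$ time, where $\Delta$ is the aspect ratio.
Both $k$ and $\epsilon$ are chosen at query time and, for fixed $\epsilon$ and
$D$, a query takes $k\,\mathrm{polylog}\,k$ time. The main step replaces a
weighted coreset with a graph of constant treewidth which preserves the
diversity of all its subsets up to a small error. To our knowledge, no
polynomial-time approximation scheme was known for either problem in doubling
metrics, even off-line.
\end{abstract}

\section{Introduction}
Search engines and recommender systems often have to summarize a large
collection by a few items that differ from one another. \emph{Diversity
maximization} models this task as the selection of $k$ points of a metric space
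that maximize a given measure of spread \cite{CH01}. Two classical measures are
the weight of a minimum spanning tree of the selected points and the length of
their shortest tour. The resulting problems are called \emph{remote-tree} and
\emph{remote-cycle} \cite{HIKT99}. In both, the objective to be maximized is
itself the optimum of a global minimization problem. The first objective can
decrease when a point is added, and the second is NP-hard to evaluate.

When the collection changes frequently, solving each instance from scratch is
too expensive. A \emph{fully dynamic} algorithm keeps a data structure under
insertions and deletions, and uses it to produce a solution on request. We
design such algorithms for spaces of bounded \emph{doubling dimension}, a class
that includes all Euclidean spaces of fixed dimension.

\subsection{Related work}
Halld\'orsson et al.\ \cite{HIKT99} proved that farthest-point selection is a
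$4$-approximation for remote-tree and a $3$-approximation for remote-cycle, and
that ratios below $2$ are NP-hard in general metrics. For remote-tree they also
obtained a better constant in the Euclidean plane. In doubling metrics,
Ceccarello et al.\ \cite{CPPU17} built coresets that lose only a factor
$1+\epsilon$ for six diversity measures. Cevallos et al.\ \cite{CEM18} gave
approximation schemes for three of them: remote-clique, remote-star and
remote-bipartition. Their results do not cover remote-tree or remote-cycle.

Fully dynamic algorithms in doubling metrics have mostly addressed $k$-center
\cite{GHLSS21,GG23} and its version with outliers \cite{BHMS23}. The work
closest to ours is that of Pellizzoni, Pietracaprina and Pucci \cite{PPP23}.
They maintain an augmented cover tree \cite{BKL06}, extract a coreset from it,
and run an off-line algorithm on the coreset. This yields ratio $4+\epsilon$
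for remote-tree and $3+\epsilon$ for remote-cycle, and we know of no later
improvement. For remote-tree, their structure is built for a given $k$, which
multiplies its space and deletion time.

Several of our tools come from the traveling salesman problem. Contracting a
light set of edges in a light spanner, so as to reduce the treewidth, is
Klein's strategy for planar graphs \cite{Klein08}. Light spanners for doubling
metrics are due to Gottlieb \cite{Gottlieb15}. Routing edges through nets and
splitting off smallest dense balls follow Bartal et al.\ \cite{BGK16} and
\cite{Gottlieb15}, and our ball separators follow Har-Peled and Mendel
\cite{HM06}. We also use Mehlhorn's description of the spanning tree of a set
of terminals in a graph \cite{Mehlhorn88}, and rounded dynamic programming on
tree decompositions, as in Lampis \cite{Lampis14}.

\subsection{Our contributions}
Our main result is Theorem~\ref{thm:main}, which Table~\ref{tab} compares with
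\cite{PPP23}. In detail, we contribute the following.
\begin{enumerate}
\item We give fully dynamic $(1+\epsilon)$-approximations for remote-tree and
remote-cycle. A query takes time $c\,k\log^c k$, with $c$ depending only on
$\epsilon$ and $D$, regardless of the size and aspect ratio of the pointset.
\item We show that a cover tree storing only subtree sizes suffices for both
problems. Hence space and update time do not depend on $k$ or $\epsilon$.
\item We construct one graph of constant treewidth that approximates the
spanning tree and the tour of \emph{every} subset of the coreset. For spanning
trees, a contracted edge may shorten many tree edges at once, and
Lemma~\ref{lem:stable} bounds this effect.
\item As a consequence, both off-line problems admit efficient
polynomial-time approximation schemes in doubling metrics.
\end{enumerate}
Like the algorithms of \cite{PPP23}, ours need not be given the value of $D$.

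\begin{table}[t]
\centering
\begin{tabular}{l@{\quad}l@{\quad}c@{\quad}c@{\quad}c@{\quad}c}
\toprule
Problem & & Ratio & Space & Update & Query\\
\midrule
remote-tree & \cite{PPP23} & $4+\epsilon$ & $nk$ & $k\log\Delta$
 & $t_A(O(k^2))+k\log\Delta$\\
 & here & $1+\epsilon$ & $n$ & $\log\Delta$ & $k\,\mathrm{polylog}\,k$\\
remote-cycle & \cite{PPP23} & $3+\epsilon$ & $n$ & $\log\Delta$
 & $t_A(O(k))+k\log\Delta$\\
 & here & $1+\epsilon$ & $n$ & $\log\Delta$ & $k\,\mathrm{polylog}\,k$\\
\bottomrule
\end{tabular}
\medskip
\caption{Asymptotic bounds for fixed $\epsilon$ and $D$. The function $t_A$ is
the running time of the off-line constant-factor algorithm.}\label{tab}
\end{table}

Section~\ref{sec:prelim} collects definitions and known results.
Section~\ref{sec:coreset} extracts the coreset, and Section~\ref{sec:tw} turns
it into a graph of bounded treewidth. Section~\ref{sec:solve} solves the two
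problems on this graph, and Section~\ref{sec:concl} discusses what remains
open.

\section{Preliminaries}\label{sec:prelim}
Let $S$ be the current set of $n$ points from a metric space $(U,\dist)$, and
let $\Delta$ be the ratio of its largest to its smallest pairwise distance.
During an update, $\Delta$ also accounts for the point being inserted or
deleted. Distance evaluations and arithmetic operations take constant time.
Logarithms are in base $2$, and powers may have negative exponents.

\subsection{Diversity maximization}
For a finite nonempty set $X$, let $\MST(X)$ be the weight of a minimum
spanning tree of $X$, and $\TSP(X)$ the length of a shortest closed walk
through $X$. Given $\divs\in\{\MST,\TSP\}$ and $2\le k\le n$, the optimum is
\[
\OPT=\max\{\divs(Z): Z\subseteq S,\ |Z|=k\}.
\]
A $k$-subset $Z$ is an \emph{$\alpha$-approximation} if
$\divs(Z)\ge\OPT/\alpha$. Recall that $\MST\le\TSP\le2\,\MST$ and that $\TSP$
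is monotone under inclusion. Extending a set to $k$ points therefore gives
\begin{equation}\label{eq:basic}
\diam(S)\le\OPT,\qquad
\MST(Y)\le2\,\OPT\quad\text{for }Y\subseteq S,\ |Y|\le k.
\end{equation}

\begin{fact}\label{fact:move}
If $\pi$ maps $Z$ onto $X$ and moves each point by at most $a$, then
$|\divs(Z)-\divs(X)|\le2a|Z|$.
\end{fact}
Indeed, repeating points of $X$ does not change $\divs(X)$. We may thus regard
$\pi$ as a bijection, and it changes each of the at most $|Z|$ edges of a tree
or tour by at most $2a$.

Under a metric or pseudometric, the \emph{$t$-components} of $X$ are the
components of the graph joining the pairs at distance at most $t$. Kruskal's
algorithm gives the following standard identity.
\begin{fact}\label{fact:int}
If $X$ has $n_t$ $t$-components, then $\MST(X)=\int_0^\infty(n_t-1)\,dt$.
\end{fact}

\subsection{Doubling dimension}
Let $B(p,r)$ be the closed ball of radius $r$ around $p$. We assume that $U$
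has doubling dimension at most $D\ge1$: every ball can be covered by $2^D$
balls of half its radius. We will often use the usual packing bound.
\begin{fact}\label{fact:pack}
A set with pairwise distances greater than $r$ has at most $(4R/r)^D$ points in
any ball of radius $R\ge r$.
\end{fact}
In a graph on points, the length of an edge is the distance between its
endpoints. We write $\len(\cdot)$ for total length and $d_H$ for the
shortest-path distance in a graph $H$.
\begin{fact}[\cite{Gottlieb15}, see also \cite{FS20}]\label{fact:spanner}
Fix $D$ and $0<\eta<1/2$. Given a set $Q$ of $m$ points of doubling dimension
at most $D$, one can build in $O(m\log^2m)$ time a graph on $Q$ of total length
$O(\MST(Q))$ in which any $p,q\in Q$ are joined by a path of length at most
$(1+\eta)\dist(p,q)$. The hidden constants depend only on $\eta$ and $D$.
\end{fact}

\subsection{Treewidth}
A \emph{tree decomposition} of a graph is a tree whose nodes carry sets of
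vertices, called \emph{bags}. Each edge must lie in a bag, and the bags
containing a given vertex must form a nonempty subtree. The \emph{width} is the
largest bag size minus one, and the \emph{treewidth} is the smallest possible
width. Contracting edges does not increase the treewidth. Identifying one set
of vertices increases it by at most one. A union of two graphs sharing at most
one vertex has the larger of their treewidths.

\begin{fact}[\cite{RS86}]\label{fact:sep}
Suppose that, for every vertex set $W$, one can delete at most $q$ vertices so
that each remaining component has at most $|W|/2$ vertices of $W$. Then the
treewidth is $O(q)$.
\end{fact}
\begin{fact}[\cite{Bod96,BH98,CZ00}]\label{fact:td}
For an $m$-vertex graph of constant treewidth with positive edge lengths, one
can compute in $O(m)$ time a rooted binary tree decomposition of constant width
and depth $O(\log m)$, together with the distances between all pairs of
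vertices sharing a bag.
\end{fact}

\subsection{Augmented cover trees}
We index the levels of a cover tree by the powers of two. Level $t$ is a set
$N_t\subseteq S$ with pairwise distances greater than $t$. We have
$N_{2t}\subseteq N_t$, with $N_t=S$ for small $t$ and $|N_t|=1$ for large $t$.
Each point of $N_t$ has a parent in $N_{2t}$ within distance $2t$, which is the
point itself if it belongs to $N_{2t}$. Hence every point of $S$ is at distance
less than $2t$ from its ancestor in $N_t$. The \emph{weight} of a node is the
number of points of $S$ descending from it. Chains of nodes with one child are
stored in compressed form.

\begin{fact}[{\cite[Theorems 1 and 2]{PPP23}}]\label{fact:ct}
A cover tree with weights can be maintained deterministically in $O(n)$ space
and $2^{O(D)}\log\Delta$ time per insertion or deletion, without knowledge of
$D$.
\end{fact}
This tree is all that we keep between queries.

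\section{Weighted coresets}\label{sec:coreset}
Consider a query $(\divs,k,\epsilon)$ with $0<\epsilon\le1$, and let $\eta$ be
the largest power of two not exceeding $\epsilon/256$. In the analysis of the
query, $O(\cdot)$ hides factors depending on $\epsilon$ and $D$, and
$\tilde O(\cdot)$ also hides a factor $(\log k)^{O(1)}$. Define
\[
L=\max_t\ t\cdot(\min\{|N_t|,k\}-1),
\]
and let $\sigma$ be the smallest power of two greater than $L/(k-1)$. The
coreset is $Q=N_{\eta\sigma}$, and $w(q)$ denotes the weight of $q$ at this
level.

\emph{From now on we rescale distances so that $\eta\sigma=1$.} Thus $Q=N_1$,
and distances in $Q$ exceed $1$. Any $j$ points of $N_t$ have a spanning tree
weight of at least $t(j-1)$, so $L\le2\,\OPT$ by \eqref{eq:basic}. Therefore
$\sigma\le2L/(k-1)\le8\,\OPT/k$, that is,
\begin{equation}\label{eq:k}
k\le8\eta\,\OPT .
\end{equation}

\begin{lemma}\label{lem:size}
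Both $|Q|$ and $\diam(Q)$ are $O(k)$, and $\MST(Q)=O(\min\{\OPT,k\log k\})$.
The set $Q$, its weights and the levels above it can be extracted in
$\tilde O(k)$ time.
\end{lemma}
\begin{proof}
For $t\ge\sigma$, the definitions give $|N_t|<k$ and
$t(|N_t|-1)\le L<k\sigma$. So $|N_t|=1$ when $t\ge k\sigma$, which bounds the
diameter. Summing the parent edges over the $O(\log k)$ intermediate levels
gives $\MST(N_\sigma)=O(k\log k)$, while $\MST(N_\sigma)\le2\,\OPT$ by
\eqref{eq:basic}. Fact~\ref{fact:pack} gives $|Q|\le k(8/\eta)^D$. The bound on
$\MST(Q)$ follows from $\MST(Q)\le\MST(N_\sigma)+2\sigma|Q|$ and \eqref{eq:k}.

Let $t_0$ be the highest level with at least two points, so that $L\ge t_0$. To
compute $L$, descend from $t_0$ until $|N_t|\ge k$ or $t\le t_0/k$; no lower
level attains the maximum. Since $\sigma>t_0/k$, the level $Q$ is also only
$O(\log k)$ steps below $t_0$. Every visited level has $O(k)$ nodes. \qed
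\end{proof}

Padding a small subset of $Q$ with arbitrary points may shorten its spanning
tree considerably. The weights tell us when it can be padded with nearby
points. Call $X\subseteq Q$ \emph{admissible} if $|X|\le(1+\eta)k$ and
$w(X)\ge k$.

\begin{lemma}\label{lem:coreset}
\begin{enumerate}
\item There is $X^*\subseteq Q$ with $|X^*|\le k\le w(X^*)$ and
$\divs(X^*)\ge(1-32\eta)\OPT$.
\item From an admissible $X$ one can compute in $\tilde O(k)$ time a $k$-subset
$Z\subseteq S$ with $\divs(Z)\ge\divs(X)-64\eta\,\OPT$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X^*$ consist of the ancestors in $Q$ of the points of an optimal solution.
By Fact~\ref{fact:move} and \eqref{eq:k}, the loss is at most
$4k\le32\eta\,\OPT$.

Now let $X$ be admissible. If $|X|\le k$, add descendants of its nodes until
there are $k$ points. This is possible since $w(X)\ge k$, and it takes $O(k)$
time because expanding a compressed node reveals a new point. The loss is again
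at most $4k$.

If $|X|>k$, discard $|X|-k\le\eta k$ points, keeping at least one point below
each node of $N_\sigma$ that has a descendant in $X$. This is possible since
$|N_\sigma|<k$. A discarded point is within $4\sigma$ of a kept one, so it can
be inserted into a tree or tour of $Z$ at cost at most $8\sigma$. The loss is
at most $8\sigma\eta k=8k\le64\eta\,\OPT$. \qed
\end{proof}

\noindent{\bf Remark.}
The constructions below take place inside $Q$, and their parameters depend on a
bound for its doubling dimension. Such a bound can be computed. For all
$p\in Q$ and $t\ge1$, find $N_t\cap B(p,10t)$ by descending the tree, in
$\tilde O(k)$ total time. Let $\mu_0\le40^D$ be the largest size of these sets.
Given a ball $B(p,r)\cap Q$, take the power of two $t\in(r/8,r/4]$. If $t\ge1$,
the ball is covered by the balls of radius $r/2$ around $N_t\cap B(p,10t)$.
Otherwise it has at most $\mu_0$ points. We may therefore replace $D$ with
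$\max\{1,\lceil\log\mu_0\rceil\}\le7D$ and treat it as known.

\section{Reduction to bounded treewidth}\label{sec:tw}
In this section balls are taken in $Q$, and we redefine $N_t=Q$ for $t<1$. A
\emph{scale} is a power of two between $1$ and $2\,\diam(Q)$. There are
$O(\log k)$ scales.

\subsection{Regular graphs and their cuts}
An edge $e$ between points of $Q$ is \emph{regular} if both endpoints belong to
$N_t$ for some $t\ge\eta\,\len(e)/32$. Here a \emph{regular graph} means a
simple graph on points of $Q$ whose edges are all regular.

Any edge $pq$ of length $\ell$ can be \emph{routed} along regular edges as
follows. Let $t$ be the largest power of two with $t\le\eta\ell/8$. Climb the
tree from $p$ to its ancestor in $N_t$, cross to the ancestor of $q$, and
descend to $q$, omitting repeated points. If $t\le1$, this is just the edge
$pq$. The path has length at most $\ell+8t\le(1+\eta)\ell$. Its parent edges
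are regular by the definition of the tree. Its middle edge is regular because
it has length at most $2\ell$ and $t>\eta\ell/16$.

Let $H_0$ be the regular graph obtained by routing all edges of the spanner of
Fact~\ref{fact:spanner}. By Lemma~\ref{lem:size}, $\len(H_0)=O(k\log k)$ and
$\len(H_0)\le c_0\OPT$ for a constant $c_0=c_0(\eta,D)\ge1$. Define the
constants
\[
\theta=\frac{\eta^3}{16^Dc_0},\qquad \xi=\frac{\theta}{16\cdot200^D},
\]
\[
M=\max\Big\{\Big(\frac{6144}{\eta}\Big)^D,\
\frac{96}{\theta}\Big(\frac{24}{\xi}\Big)^D\Big\},\qquad K=2\cdot200^DM .
\]
A \emph{cell} of scale $t$ is a ball $B(c,3t)$ with $c\in N_t$. It is
\emph{overloaded} in a graph if the edges of length at most $t$ with both
endpoints in the cell have total length greater than $Mt$.

\begin{lemma}\label{lem:cut}
Consider a regular graph with no overloaded cell of scale $t$. For every
$x\in Q$ and $a\in[t,24t]$, there is $s\in[a,2a]$ such that at most $K$
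vertices of $B(x,s)$ have a neighbor outside $B(x,s)$.
\end{lemma}
\begin{proof}
An edge of length at most $t$ with an endpoint $p\in B(x,48t)$ lies in the cell
of the ancestor of $p$ in $N_t$. This ancestor is within $50t$ of $x$. There
are at most $200^D$ such cells, so these edges have total length at most
$200^DMt$. For $s$ uniform in $[a,2a]$, an edge $e$ leaves $B(x,s)$ with
probability at most $\len(e)/t$. Hence, for some $s$, at most $200^DM$ edges of
length at most $t$ leave the ball.

All longer edges have their endpoints in $N_{\eta t/32}$, which has at most
$(6144/\eta)^D\le M$ points in $B(x,48t)$. \qed
\end{proof}

\begin{lemma}\label{lem:sparse}
Let $t$ be a scale, and let $P$ be a regular graph whose vertex set has
diameter at most $24t$. If $P$ has no overloaded cell of scale at most $t$,
then $P$ has treewidth $O(1)$.
\end{lemma}
\begin{proof}
Put $\mu=16^D$, and let $W$ be a set of more than $2\mu$ vertices. Choose a
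ball $B(x,a)$ of smallest radius among those that are centered in $W$ and
contain at least $|W|/(2\mu)$ points of $W$. Then $1<a\le24t$. The set
$W\cap B(x,2a)$ is covered by $\mu$ balls of radius $a/2$ centered in $W$. By
the minimality of $a$, it has fewer than $|W|/2$ points.

Apply Lemma~\ref{lem:cut} at the largest scale not exceeding $\min\{a,t\}$.
Deleting at most $K$ vertices separates the inside of $B(x,s)$ from the
outside. Each component then has at most $(1-1/(2\mu))|W|$ vertices of $W$.

While some component contains more than half of the original set $W$, repeat
the argument on the part of $W$ in that component. If that part has at most
$2\mu$ vertices, delete it instead. At most $2\mu$ cuts are needed, since
$(1-1/(2\mu))^{2\mu}<1/2$. Thus Fact~\ref{fact:sep} applies with
$q=2\mu(K+1)$. \qed
\end{proof}

\subsection{Removing overloaded cells}
We maintain a regular graph, called the \emph{live} graph, which is initially
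$H_0$. While it has an overloaded cell, we choose one, $B(c,3t)$, of smallest
scale. Note that $t\ge2$, because edges are longer than $1$. We then perform
three steps.
\begin{enumerate}
\item Apply Lemma~\ref{lem:cut} at scale $t/2$, with $x=c$ and $a=3t$, to
obtain $s\in[3t,6t]$. The live edges with both endpoints in $B(c,s)$ form a
\emph{piece} $P$. Remove them from the live graph.
\item Let $A$ be the set of vertices of $P$ that still have a live edge, so
that $|A|\le K$. The other vertices of $P$ are \emph{retired}.
\item Take a maximal $A'\subseteq A$ with pairwise distances greater than
$\xi t$. Join $A'$ by a path, and join each point of $A\setminus A'$ to a point
of $A'$ within distance $\xi t$. Route all these edges, and call the result the
\emph{patch} of $P$. Add the patch to the live graph, reusing vertices and
edges that are currently live. Where the patch visits a point with no live
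vertex, create a new vertex located at that point.
\end{enumerate}
Retired vertices are never reused, and each point carries at most one live
vertex at any time. When no cell is overloaded, the remaining live graph is the
last piece.

Let $H$ be the multigraph formed by all the pieces, and let $F\subseteq E(H)$
be the union of the patches. We identify $Q$ with the vertices of
$H_0\subseteq H$. Finally, let $G=H/F$ be obtained by contracting $F$, dropping
loops, and keeping a shortest edge from each parallel class.

\begin{theorem}\label{thm:tw}
The procedure runs in $\tilde O(k)$ time. The graph $H$ is connected, it has
total length $O(k\log k)$, and:
\begin{enumerate}
\item $\dist(p,q)\le d_H(p,q)\le(1+\eta)^2\dist(p,q)$ for all $p,q\in Q$;
\item $\len(F)\le\eta^316^{-D}\,\OPT$;
\item $G$ has treewidth $O(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Every patch is connected and attached to existing vertices, so $H$ is
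connected. The first property follows from the triangle inequality and
$H_0\subseteq H$.

A piece $P$ removed at scale $t$ has $\len(P)>Mt$. Since
$|A'|\le(24/\xi)^D$, its patch has length at most
\[
2\big(K\xi+12(24/\xi)^D\big)t\le\theta Mt/2\le(\theta/2)\len(P).
\]
So the live length drops by at least $Mt/2$ in each iteration, and the
procedure terminates. The pieces are edge-disjoint, whence
$\len(F)\le(\theta/2)(\len(H_0)+\len(F))$. This gives
$\len(F)\le\theta\,\len(H_0)$, which proves the second property and the bound
on $\len(H)$.

Let $P_1,\dots,P_r$ be the pieces in order of removal. A piece removed at scale
$t$ has diameter at most $12t$ and no overloaded cell of scale at most $t/2$.
The last piece has no overloaded cell at all. By Lemma~\ref{lem:sparse}, all
pieces have treewidth at most some constant $\omega$.

Let $R_j=P_j\cup\dots\cup P_r$, and let $R'_j$ be $R_j$ with its $F$-edges
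contracted. We show by backward induction that $R'_j$ has treewidth at most
$\omega+1$. This is clear for $j=r$. For $j<r$, the piece $P_j$ meets $R_{j+1}$
only in its set $A$. The patch of $P_j$ is contained in $R_{j+1}$, so $A$, if
nonempty, becomes a single vertex of $R'_{j+1}$. Identify $A$ in $P_j$, and
glue the result to $R'_{j+1}$ at this vertex. The resulting graph has treewidth
at most $\omega+1$, and $R'_j$ is a contraction of it. The case $j=1$ is the
third property.

As for the running time, $H$ has $O(k\log k)$ edges, since each is longer than
$1$. An edge lies in $O(\log k)$ cells. We can therefore maintain, in
$\tilde O(k)$ total time, the list and total length of the live edges counted
by each cell. In an iteration at scale $t$, the live edges of length at most
$t/2$ that meet $B(c,6t)$ have total length $O(t)$, so there are $O(t)$ of
them. Sorting their endpoints by distance from $c$ finds $s$. The longer edges
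of the piece join $O(1)$ net points. The iteration thus takes $\tilde O(t)$
time, and the values $t$ sum to at most $\len(H)$. \qed
\end{proof}

\subsection{Effect of the contraction on diversity}
Each point of $Q$ corresponds to a vertex of $G$, so $d_G$ is a pseudometric on
$Q$. Let $\divs_G$, $\MST_G$ and $\TSP_G$ denote the measures under $d_G$.

\begin{lemma}\label{lem:stable}
For every nonempty $X\subseteq Q$,
\[
(1-3\eta)\,\divs(X)-\eta\,\OPT\ \le\ \divs_G(X)\ \le\ (1+\eta)^2\divs(X).
\]
\end{lemma}
\begin{proof}
The upper bound follows from $d_G\le d_H$. We prove the lower bound separately
for the two measures.

\emph{Tours.} Take a shortest closed walk through $X$ in $G$, and regard its
edges as a multiset of edges of $H$. Each component of $F$ visited by the walk
contains an even number of odd-degree vertices. We can fix their parities by
adding one or two copies of each edge of a spanning tree of that component. The
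result is a connected Eulerian multigraph containing $X$. Therefore
$\TSP(X)\le\TSP_G(X)+2\,\len(F)\le\TSP_G(X)+\eta\,\OPT$.

\emph{Trees.} Regard the edges of $H$ as segments, and extend $d_H$ to their
interior points. Let $n_t$ and $n'_t$ be the numbers of $t$-components of $X$
under $d_H$ and $d_G$, respectively. For real $t>0$, define the \emph{zone} of
a $t$-component $C$ under $d_H$ as
\[
\{y\in H:\ d_H(y,C)\le t\ \text{ and }\ d_H(y,X)\ge\eta t\}.
\]
Call $C$ \emph{bad} if the portion of $F$ in its zone has length at least
$\eta t$, and \emph{good} otherwise. Let $b_t$ be the number of bad components.

A point $y$ can lie in a zone only when $d_H(y,X)\le t\le d_H(y,X)/\eta$. For
each such $t$ it lies in at most $16^D$ zones. To see this, pick from each
relevant component a point within $d_H$-distance $t$ of $y$. These points have
pairwise $d_H$-distances in $(t,2t]$, hence original distances in $(t/2,2t]$,
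and Fact~\ref{fact:pack} applies. Exchanging the order of integration,
\begin{equation}\label{eq:bad}
\int_0^\infty b_t\,dt
\le\int_F\int_{d_H(y,X)}^{d_H(y,X)/\eta}\frac{16^D}{\eta t}\,dt\,dy
=\frac{16^D\ln(1/\eta)}{\eta}\,\len(F)\le\eta\,\OPT .
\end{equation}

Let $C$ be good, and consider a simple path in $H$ from $C$ to $X\setminus C$.
Since $d_H(C,X\setminus C)>t$, the path has a subpath along which
$d_H(\cdot,C)$ goes from $\eta t$ to $(1-\eta)t$ and stays between these
values. Every point of the subpath is farther than $\eta t$ from $X\setminus C$,
so the subpath lies in the zone of $C$. Its length is at least $(1-2\eta)t$, of
which less than $\eta t$ belongs to $F$. Hence
$d_G(C,X\setminus C)>(1-3\eta)t$.

Each good component is therefore a union of $(1-3\eta)t$-components under
$d_G$, and so $n'_{(1-3\eta)t}\ge n_t-b_t$. By Fact~\ref{fact:int},
\eqref{eq:bad} and $d_H\ge\dist$,
\[
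\frac{\MST_G(X)}{1-3\eta}=\int_0^\infty\big(n'_{(1-3\eta)t}-1\big)\,dt
\ge\MST(X)-\eta\,\OPT ,
\]
and the lower bound follows. \qed
\end{proof}

\section{Extracting solutions}\label{sec:solve}
It remains to find an admissible set of large diversity in $G$. We first
describe the part of the dynamic program that is common to both problems.

Compute the decomposition of Fact~\ref{fact:td}. By attaching balanced binary
trees of copies of bags, assign each edge of $G$ and each point of $Q$ to a
leaf of its own, whose bag contains the corresponding vertices. By adding empty
bags, make the root bag empty and give every internal node two children. The
tree has $\tilde O(k)$ nodes and depth $h=O(\log k)$.

For a node $a$, let $V_a$ be its bag and $Q_a$ the set of points assigned in
its subtree. Let $G_a$ consist of the vertices in the bags of that subtree and
the edges assigned in it. A vertex of $G_a$ outside $V_a$ occurs in no bag
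outside the subtree. In particular, all its edges are in $G_a$ and all its
points are in $Q_a$.

Set $\gamma=\eta/(4h+4)$, so that $(1+\gamma)^{2h+2}\le1+\eta$. Let $\rnd{x}$
be $x$ rounded up to a power of $1+\gamma$, with $0$ and $\infty$ unchanged.
Every other number that we round will lie between $\gamma$ and $k^{O(1)}$, so
only $O(\log^2k)$ rounded values occur.

A \emph{choice} at $a$ is a set $X_a\subseteq Q_a$, accompanied in the case of
remote-tree by labels on the vertices of $G_a$. The vertices corresponding to
$X_a$ are its \emph{terminals}. Each choice will have a \emph{signature} made
of $O(1)$ rounded values. If $a$ has children $b$ and $c$, then their two
signatures and the labels on $V_a$ will determine whether the two choices can
be combined, and with what signature.

One entry of the signature is the \emph{count}. It equals $|X_a|$ at a leaf,
and the rounded sum of the children's counts elsewhere. It thus lies between
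$|X_a|$ and $(1+\eta)|X_a|$. At the root, the other entries will determine an
\emph{estimate} of the diversity.

Working bottom-up, we store for each node and each attainable signature a
choice of maximum weight $w(X_a)$, represented by pointers to the children's
choices. Since weights add, it suffices to try all combinations of stored
choices. This takes $\tilde O(1)$ time per node. At the root, we consider the
signatures with count at most $(1+\eta)k$ and stored weight at least $k$. We
select one of largest estimate and return its stored set $\hat X$.

The signature of any root choice with set $X^*$ is among those considered.
Hence \emph{$\hat X$ is admissible, and its estimate is at least that of every
root choice with set $X^*$.}

\subsection{Solving remote-cycle}
The value $\TSP_G(X)$ is the minimum length of a connected submultigraph of $G$
that contains the terminals, has even degrees, and uses each edge at most
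twice. We use as signature the whole table of the usual dynamic program for
this minimum, in rounded form.

A \emph{partial tour} for $X_a$ is a submultigraph of $G_a$ that contains the
terminals, uses each edge at most twice, and has even degree outside $V_a$. Its
\emph{type} records the vertices of $V_a$ that it contains, their degree
parities, and their partition into components. It also records whether $0$,
$1$, or at least $2$ components avoid $V_a$. There are $O(1)$ types.

Every partial tour at $a$ is the union of partial tours at $b$ and $c$ and a
subset of $V_a$. Conversely, the two types and the subset determine whether
such a union is a partial tour, and its type. Thus the minimum lengths
$f_a(\tau)$ of partial tours of type $\tau$ satisfy
\[
f_a(\tau)=\min\{f_b(\tau')+f_c(\tau''):(\tau',\tau'')\in\mathcal C_a(\tau)\},
\]
where the sets $\mathcal C_a(\tau)$ do not depend on the choice and
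$\min\emptyset=\infty$. Define $\tilde f_a=\rnd{f_a}$ at the leaves. At the
other nodes, apply the same recurrence to $\tilde f_b$ and $\tilde f_c$ and
round the result. The signature consists of the count and the table
$\tilde f_a$. The estimate is the root entry for the type with exactly one
component.

\begin{lemma}\label{lem:cycle}
The returned set satisfies $(1+\eta)\TSP_G(\hat X)\ge\TSP_G(X^*)$.
\end{lemma}
\begin{proof}
By induction, $f_a\le\tilde f_a\le(1+\gamma)^{i+1}f_a$ at a node of height $i$.
So the estimate of a nonempty set $X$ lies between $\TSP_G(X)$ and
$(1+\eta)\TSP_G(X)$. The claim follows by comparing the estimates of $\hat X$
and $X^*$. \qed
\end{proof}

\subsection{Solving remote-tree}
Many edges of a spanning tree of $X$ may pass through the same bag, so the
previous signature has no direct analogue. Instead, we guess the distance from
each vertex to $X$ and count components.

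A \emph{labeling} $\lambda$ gives each vertex either the value $0$ or a power
of $1+\gamma$ in $[1,\rnd{\len(H)}]$. It is \emph{valid} if it vanishes on the
terminals and
\begin{equation}\label{eq:valid}
\lambda(u)\le(1+\gamma)\big(\lambda(v)+d_G(u,v)\big)
\quad\text{whenever $u$ and $v$ share a bag.}
\end{equation}
The \emph{height} of an edge $uv$ is $\rnd{\lambda(u)+\len(uv)+\lambda(v)}$.
Let $G(t)$ and $G_a(t)$ be the spanning subgraphs of $G$ and $G_a$ formed by
the edges of height at most $t$. Let $\nu(t)$ be the number of components of
$G(t)$ that contain a terminal, and put
$\val(X,\lambda)=\int_0^\infty(\nu(t)-1)\,dt$.

Finally, fix $p_0\in Q$ and let $\Lambda=\rnd{4\max_{q\in Q}\dist(p_0,q)}$. By
\eqref{eq:basic}, $2\,\diam(Q)\le\Lambda\le5\,\OPT$.

\begin{lemma}\label{lem:label}
Let $X\subseteq Q$ be nonempty.
\begin{enumerate}
\item Some valid labeling has $\val(X,\lambda)\ge\MST_G(X)$.
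\item Every valid labeling has $\val(X,\lambda)\le(1+\eta)\MST_G(X)$, and
$\nu(t)=1$ for $t\ge\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
As before, let $n'_t$ count the $t$-components of $X$ under $d_G$. The labeling
$\lambda(v)=\rnd{d_G(v,X)}$ is valid by the triangle inequality. Assign each
vertex to a nearest terminal. The endpoints of an edge of height at most $t$
are assigned to terminals within distance $t$ of each other. So terminals
connected in $G(t)$ lie in the same $t$-component, and $\nu(t)\ge n'_t$.
Fact~\ref{fact:int} gives the first claim.

Now let $\lambda$ be valid, and take a shortest path from a vertex $v$ to a
terminal $x$. A bag containing $v$ is joined to a bag containing $x$ by at most
$2h$ edges of the decomposition. The path meets, in order, the intersections of
consecutive bags along these edges. It therefore splits into at most $2h+1$
subpaths, each with both ends in a common bag. Applying \eqref{eq:valid} to
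each of them gives
\[
\lambda(v)\le(1+\gamma)^{2h+1}d_G(v,x).
\]
Consequently, if two terminals are within distance $t$, every edge of a
shortest path between them has height at most
$(1+\gamma)^{2h+2}t\le(1+\eta)t$. Hence $\nu((1+\eta)t)\le n'_t$, and
integrating gives the bound on $\val$. Moreover, all terminals are connected at
height $(1+\eta)^3\diam(Q)\le\Lambda$. \qed
\end{proof}

A choice at $a$ is a set $X_a$ with a labeling of $G_a$ that vanishes on its
terminals and satisfies \eqref{eq:valid} in the bags of the subtree. Let $I_a$
be the integral, over $t\in[0,\Lambda]$, of the number of components of
$G_a(t)$ that contain a terminal and avoid $V_a$. Besides the count, the
signature stores:
\begin{itemize}
\item the labels of $V_a$;
\item for each pair in $V_a$, the least $t\in[0,\infty]$ at which it is
connected in $G_a(t)$;
\item for each vertex of $V_a$, the least $t\in[0,\infty]$ at which it is
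connected in $G_a(t)$ to a terminal;
\item an approximation $\tilde I_a$ of $I_a$, defined next.
\end{itemize}
At a leaf these entries are computed directly, and $\tilde I_a=I_a=0$. At an
internal node $a$, two choices can be combined exactly when their labels agree
with those of $V_a$ on shared vertices and \eqref{eq:valid} holds in $V_a$.

For every $t$, the children's signatures determine how $V_a\cup V_b\cup V_c$ is
partitioned by the components of $G_a(t)$, and which of these components
contain a terminal. They thus determine the thresholds stored at $a$. They also
determine the integral $J_a$, over $[0,\Lambda]$, of the number of components
that contain a terminal, meet $V_b\cup V_c$, and avoid $V_a$. Every other
component counted by $I_a$ is counted by exactly one child, so
$I_a=I_b+I_c+J_a$.

We set $\tilde I_a=\rnd{\tilde I_b+\tilde I_c+J_a}$. A nonzero $J_a$ is at
least $\gamma$, because $\Lambda$ and all finite nonzero thresholds are powers
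of $1+\gamma$ not smaller than $1$. The estimate is
$\tilde I_{\rm root}-\Lambda$.

\begin{lemma}\label{lem:tree}
The returned set satisfies
$(1+\eta)^2\MST_G(\hat X)+5\eta\,\OPT\ge\MST_G(X^*)$.
\end{lemma}
\begin{proof}
All terms of the recurrence are nonnegative, so
$I_a\le\tilde I_a\le(1+\eta)I_a$. The root bag is empty, hence
$I_{\rm root}=\val(X,\lambda)+\Lambda$ for nonempty $X$. The estimate therefore
lies between $\val(X,\lambda)$ and $(1+\eta)\val(X,\lambda)+\eta\Lambda$. Apply
the first part of Lemma~\ref{lem:label} to $X^*$ and the second to $\hat X$,
and recall that $\Lambda\le5\,\OPT$. \qed
\end{proof}

\subsection{Answering a query}
A query extracts $Q$, builds $G$, runs the appropriate dynamic program, and
converts $\hat X$ into a $k$-subset $Z$ of $S$ by Lemma~\ref{lem:coreset}. We
obtain our main result.

\begin{theorem}\label{thm:main}
A set $S$ of $n$ points from a metric of doubling dimension $D$ can be
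maintained deterministically in $O(n)$ space and $2^{O(D)}\log\Delta$ time per
insertion or deletion, so that the following holds. Given any $2\le k\le n$ and
$0<\epsilon\le1$, a $(1+\epsilon)$-approximation to remote-tree or to
remote-cycle on $S$ can be computed in time $c\,k\log^ck$, where $c$ depends
only on $\epsilon$ and $D$. The maintained structure and its update time are
independent of $k$ and $\epsilon$, and $D$ need not be known.
\end{theorem}
\begin{proof}
The space and update bounds are Fact~\ref{fact:ct}. The query takes
$\tilde O(k)$ time by Lemmas~\ref{lem:size} and~\ref{lem:coreset},
Theorem~\ref{thm:tw}, and the analysis of the dynamic program. The remark in
Section~\ref{sec:coreset} removes the need to know $D$.

Lemmas~\ref{lem:coreset} and~\ref{lem:stable} give
$\divs_G(X^*)\ge(1-36\eta)\OPT$. By Lemma~\ref{lem:cycle} or
Lemma~\ref{lem:tree}, $(1+\eta)^2\divs_G(\hat X)\ge(1-41\eta)\OPT$. The upper
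bound of Lemma~\ref{lem:stable} then yields
\[
\divs(\hat X)\ge\frac{1-41\eta}{(1+\eta)^4}\,\OPT\ge(1-45\eta)\OPT .
\]
Since $\hat X$ is admissible and $\eta\le\epsilon/256$, we conclude that
\[
\divs(Z)\ge(1-109\eta)\OPT\ge(1-\epsilon/2)\OPT\ge\OPT/(1+\epsilon),
\]
as required. \qed
\end{proof}

For a static input, we insert the points one at a time and make one query.
Since $\log^ck\le2^{c^2}2^{(\log\log k)^2}$, the dependence on $\epsilon$ and
$D$ can be moved out of the exponent.

\begin{corollary}
Off-line remote-tree and remote-cycle admit deterministic
$(1+\epsilon)$-approximations in time
$2^{O(D)}n\log\Delta+f(\epsilon,D)\,k^{1+o(1)}$, for some function $f$.
\end{corollary}

\section{Conclusions}\label{sec:concl}
In doubling metrics, remote-tree and remote-cycle can be approximated
arbitrarily well from a dynamic cover tree, in time nearly linear in the size
of the answer. The schemes of \cite{CEM18} can be run on the coresets of
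\cite{PPP23}, so ratio $1+\epsilon$ is now available dynamically for five of
the six measures considered there. The exception is remote-edge, whose ratio we
do not improve.

The constant $c$ in Theorem~\ref{thm:main} grows very quickly with
$1/\epsilon$ and $D$, and the query algorithms are not practical as they stand.
Reducing this dependence is a natural next step. It also remains open whether a
$(1+\epsilon)$-approximate solution can be maintained explicitly in
polylogarithmic time per update.

\begin{thebibliography}{99}
\bibitem{BGK16} Bartal, Y., Gottlieb, L.A., Krauthgamer, R.: The traveling
salesman problem: low-dimensionality implies a polynomial time approximation
scheme. SIAM J. Comput. \textbf{45}(4) (2016)

\bibitem{BKL06} Beygelzimer, A., Kakade, S., Langford, J.: Cover trees for
nearest neighbor. In: Proc. ICML (2006)

\bibitem{BHMS23} Biabani, L., Hennes, A., Monemizadeh, M., Schmidt, M.: Faster
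query times for fully dynamic $k$-center clustering with outliers. In: Proc.
NeurIPS (2023)

\bibitem{Bod96} Bodlaender, H.L.: A linear-time algorithm for finding
tree-decompositions of small treewidth. SIAM J. Comput. \textbf{25}(6) (1996)

\bibitem{BH98} Bodlaender, H.L., Hagerup, T.: Parallel algorithms with optimal
speedup for bounded treewidth. SIAM J. Comput. \textbf{27}(6) (1998)

\bibitem{CPPU17} Ceccarello, M., Pietracaprina, A., Pucci, G., Upfal, E.:
MapReduce and streaming algorithms for diversity maximization in metric spaces
of bounded doubling dimension. Proc. VLDB Endow. \textbf{10}(5) (2017)

\bibitem{CEM18} Cevallos, A., Eisenbrand, F., Morell, S.: Diversity
maximization in doubling metrics. In: Proc. ISAAC (2018)

\bibitem{CH01} Chandra, B., Halld\'orsson, M.M.: Approximation algorithms for
dispersion problems. J. Algorithms \textbf{38}(2) (2001)

\bibitem{CZ00} Chaudhuri, S., Zaroliagis, C.D.: Shortest paths in digraphs of
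small treewidth. Part I: sequential algorithms. Algorithmica \textbf{27} (2000)

\bibitem{FS20} Filtser, A., Solomon, S.: The greedy spanner is existentially
optimal. SIAM J. Comput. \textbf{49}(2) (2020)

\bibitem{GG23} Gan, J., Golin, M.J.: Fully dynamic $k$-center in low dimensions
via approximate furthest neighbors. arXiv:2302.09737 (2023)

\bibitem{GHLSS21} Goranci, G., Henzinger, M., Leniowski, D., Schulz, C.,
Svozil, A.: Fully dynamic $k$-center clustering in low dimensional metrics. In:
Proc. ALENEX (2021)

\bibitem{Gottlieb15} Gottlieb, L.A.: A light metric spanner. In: Proc. IEEE
FOCS (2015)

\bibitem{HIKT99} Halld\'orsson, M.M., Iwano, K., Katoh, N., Tokuyama, T.:
Finding subsets maximizing minimum structures. SIAM J. Discrete Math.
\textbf{12}(3) (1999)

\bibitem{HM06} Har-Peled, S., Mendel, M.: Fast construction of nets in
low-dimensional metrics and their applications. SIAM J. Comput. \textbf{35}(5)
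(2006)

\bibitem{Klein08} Klein, P.N.: A linear-time approximation scheme for TSP in
undirected planar graphs with edge-weights. SIAM J. Comput. \textbf{37}(6)
(2008)

\bibitem{Lampis14} Lampis, M.: Parameterized approximation schemes using graph
widths. In: Proc. ICALP (2014)

\bibitem{Mehlhorn88} Mehlhorn, K.: A faster approximation algorithm for the
Steiner problem in graphs. Inf. Process. Lett. \textbf{27}(3) (1988)

\bibitem{PPP23} Pellizzoni, P., Pietracaprina, A., Pucci, G.: Fully dynamic
clustering and diversity maximization in doubling metrics. arXiv:2302.07771
(2023)

\bibitem{RS86} Robertson, N., Seymour, P.D.: Graph minors. II. Algorithmic
aspects of tree-width. J. Algorithms \textbf{7}(3) (1986)
\end{thebibliography}
\end{document}
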